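# The exact error in locating Ricceri's points on a Hilbert ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri has shown that a $C^{1,1}$ map which does not vanish at the origin of a Hilbert space has, on each small ball, one strict solution of its variational inequality and one strict best approximation point. We determine exactly how well solutions of these two problems can be located from $n$ values of the map. The space is infinite-dimensional, the radius is arbitrary, and the map is only assumed Lipschitzian. For instance, among the $L$-Lipschitzian maps $\Phi$ on the ball of radius $r$ with $\|\Phi(0)\|=aLr>0$, the least worst-case error for the variational inequality is
$$r\left(\sup_{\lambda>0}\ \frac{4a^2\lambda^2-(a^2+\lambda^2-1)^2}{4a^2\lambda^2\max\{1,\lambda\}^{2n-2}}\right)^{1/2}.$$
Put $r_*=\|\Phi(0)\|/(2L)$. The error decays geometrically if $r<r_*$, and is asymptotic to $r/\sqrt{2\mathrm e n}$ if $r=r_*$. If $r_*<r\le\sqrt2\,r_*$, it stops at $\sqrt{r^2-r_*^2}$ after finitely many evaluations. For larger $r$, it does not depend on $n$. When $r\le r_*$, neither randomization nor knowledge of the derivatives reduces it.

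&nbsp;

Throughout, $H$ is an infinite-dimensional real Hilbert space, $B_r$ is its closed ball of radius $r$ centred at $0$, and $P$ is the metric projection onto $B_1$.

In [8], a saddle point theorem is used to solve a variational inequality and a best approximation problem on small balls, with no monotonicity or compactness assumption. The proofs place the solutions on the boundary sphere, but do not locate them further. We find the exact limit of any constructive improvement of these two results which is based on values of the map.

A *method with $n$ evaluations* ($n\ge1$) is a rule which, given an unknown map $F:B_r\to H$, produces points $x_1,\dots,x_{n+1}\in B_r$, each $x_k$ being an arbitrary function of $F(x_1),\dots,F(x_{k-1})$. Its *output* is $x_{n+1}$. We call $E$ the *exact error* of a class of problems, for $n$ evaluations, if both of the following hold:

$(i)$ some method has, for every problem in the class, an output within distance $E$ of all the solutions;

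$(ii)$ for every method and every $\varepsilon>0$, the class contains a solvable problem all of whose solutions are at distance at least $E-\varepsilon$ from the output.

One normalized problem covers both applications. Fix $a>0$ and $\kappa\ge0$. Let $\mathcal F_a$ be the class of nonexpansive maps $F:B_1\to H$ with $\|F(0)\|=a$. A *solution* for $F$ is a point $x^*\in B_1$ such that
$$\langle F(x^*)-\kappa x^*,x-x^*\rangle\le0\qquad\text{for all }x\in B_1 .$$
For $\lambda>0$, put
$$c(\lambda)=\frac{a^2+\lambda^2-1}{2a\lambda},\qquad s(\lambda)=1-c(\lambda)^2=\frac1{4a^2}\left(2a^2+2-\lambda^2-\frac{(a^2-1)^2}{\lambda^2}\right).$$
Thus $s(\lambda)>0$ exactly when $|a-1|<\lambda<a+1$. Our main result is the following.

**THEOREM 1.** - *The exact error $\mathcal E_n(a,\kappa)$ of the class $\mathcal F_a$, for $n$ evaluations, is given by*
$$\mathcal E_n(a,\kappa)^2=\sup_{\lambda>\kappa}\frac{s(\lambda)}{\max\{1,\lambda\}^{2n-2}},\tag{1}$$
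*except when*
$$\kappa^2-1\ge a\sqrt{\kappa^2+1},\tag{2}$$
*in which case $\mathcal E_n(a,\kappa)=a\kappa^{1-n}/(\kappa^2-1)$. If $a\ge\sqrt2$ or $\kappa\ge1$, the map in $(ii)$ can be taken affine and with exactly one solution.*

**PROOF.** A point $x^*\in B_1$ is a solution if and only if
$$F(x^*)=\lambda x^*\ \text{ for some }\lambda\ge\kappa,\qquad\text{with }\|x^*\|=1\text{ or }\lambda=\kappa .$$
We call $\lambda$ the *multiplier* of $x^*$. Since $F$ is nonexpansive,
$$\|F(0)-\lambda x^*\|\le\|x^*\|,\qquad\text{and so}\qquad a\le(\lambda+1)\|x^*\|.\tag{3}$$
In particular, $\lambda\ge a-1$. Write $u=F(0)/a$. Steps 1–5 prove $(i)$, and Steps 6–8 prove $(ii)$.

*Step 1. Two simple cases.* If $\kappa>1$, the only solution is the fixed point of $T=P\circ(F/\kappa)$, a contraction with constant $1/\kappa$. Suppose that (2) holds. Then $\kappa>\max\{1,a\}$, so $T(0)=au/\kappa$. The inequality $\|T(0)-x^*\|\le\|x^*\|/\kappa$ is equivalent to
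$$\left\|x^*-\frac{a\kappa}{\kappa^2-1}u\right\|\le\frac a{\kappa^2-1}.$$
The centre of this ball lies in $B_1$, by (2). Applying $T$ to it $n-1$ times gives $(i)$.

If $a^2+\kappa^2\le1$, the supremum in (1) is $1$, because $c(\lambda)\to0$ as $\lambda\downarrow\sqrt{1-a^2}$. The output $0$ then gives $(i)$.

In Steps 2–5 we therefore assume that (2) fails and that $a^2+\kappa^2>1$. Then $\kappa<a+1$, all multipliers are positive, and $c(\lambda)>0$ for every positive $\lambda\ge\kappa$.

*Step 2. The worst multiplier.* The function in (1) attains its supremum at some $\mu\ge\kappa$ with $|a-1|<\mu<a+1$. Set
$$s_0=s(\mu),\qquad t_0=c(\mu),\qquad b=\frac{a^2-1-\mu^2}{2\mu},\qquad m=\frac{\mu s'(\mu)}{2s_0}=\frac{t_0b}{as_0}.$$
Both $s_0$ and $t_0$ lie in $]0,1[$. The signs of the one-sided derivatives at the maximum point show that $m\le n-1$ and that
$$m>0\Rightarrow\mu\ge1,\qquad m<0\Rightarrow\mu=\kappa,\qquad \mu>\max\{1,\kappa\}\Rightarrow m=n-1 .\tag{4}$$
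Moreover,
$$m>0\ \Rightarrow\ 0<b\le\min\{1,a-1\}\ \text{ and }\ ms_0<1 .\tag{5}$$
Indeed, if $m>0$, then $b>0$, so $a>1$ and the expression for $b$ decreases in $\mu$. From $\mu>a-1$ we get $b\le1$. If $a\le2$, from $\mu\ge1$ we get $b\le(a^2-2)/2\le a-1$. Finally, $ms_0=t_0b/a<1$.

A method does not know the true multiplier, so we use a bound which depends on it. For a solution $x^*$ with multiplier $\lambda$, put
$$h=1-\frac{\mu^2}{\lambda^2}.$$
Say that $x\in B_1$ is *of type $(\sigma,p)$* if
$$\|x-x^*\|^2\le\sigma(1+ph)\qquad\text{for every solution }x^* .$$
We shall reach a point of type $(\sigma,0)$, with $\sigma$ equal to the supremum in (1).

*Step 3. The first evaluation.* We claim that $t_0u$ is of type $(s_0,m^+)$, where $m^+=\max\{m,0\}$. Squaring the first inequality in (3) gives $2a\lambda\langle u,x^*\rangle\ge a^2+(\lambda^2-1)\|x^*\|^2$. Hence
$$\|t_0u-x^*\|^2\le1+t_0^2-2t_0c(\lambda)-(1-\|x^*\|^2)\left(1-\frac{t_0(\lambda^2-1)}{a\lambda}\right).$$
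The last product vanishes unless $\lambda=\kappa$. In that case it is non-negative, because $t_0(\kappa^2-1)\le a\kappa$. This inequality is clear if $\kappa\le1$. If $\mu>\kappa$, then $b\ge0$ by (4), and it follows from $\kappa<\mu<a$. If $\mu=\kappa>1$, it is equivalent to $(\kappa^2-1)^2\le a^2(\kappa^2+1)$, which holds since (2) fails. Thus
$$\|t_0u-x^*\|^2\le1+t_0^2-2t_0c(\lambda).\tag{6}$$

If $m=0$, then $\mu=\sqrt{a^2-1}$ is the global minimum point of $c$. If $m<0$, then $\mu=\kappa$ and $c$ increases on $[\mu,+\infty[$. In both cases $c(\lambda)\ge t_0$, and the right-hand side of (6) is at most $s_0$.

Let $m>0$. The definitions give $(a^2-1)^2/\mu^2-\mu^2=4at_0b$ and $\lambda^2-\mu^2=\lambda^2h$. Consequently,
$$c(\lambda)^2=t_0^2-\frac{t_0b}{a}h+\frac{\lambda^2h^2}{4a^2}=\left(t_0-\frac{bh}{2a}\right)^2+\frac{(\lambda^2-b^2)h^2}{4a^2}.$$
By (3) and (5), $\lambda\ge a-1\ge b>0$. So $c(\lambda)\ge t_0-bh/(2a)$, and the right-hand side of (6) is at most $s_0(1+mh)$. The claim is proved.

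*Step 4. A truncation inequality.* For $0<t<1$ and $\kappa'\ge0$, define
$$R(v;t,\kappa')=\frac{v}{\max\{\kappa',\|v\|/t\}}\quad(v\ne0),\qquad R(0;t,\kappa')=0 .$$
This point lies in $B_1$. Let $\lambda'>0$, $\lambda'\ge\kappa'$ and $x^*\in B_1$, with $\|x^*\|=1$ or $\lambda'=\kappa'$. We claim that
$$\left\|\frac v{\lambda'}-x^*\right\|^2\le D<1\ \Longrightarrow\ \|R(v;t,\kappa')-x^*\|^2\le1+t^2-2t\sqrt{1-D}.\tag{7}$$
The last expression equals $D+(t-\sqrt{1-D})^2$, so the point $z=v/\lambda'$ satisfies the required bound. In particular, we may assume $v\ne0$. For $w=tz/\|z\|$, we have
$$\|w-x^*\|^2=t^2-t\|z\|+\frac t{\|z\|}\|z-x^*\|^2+\left(1-\frac t{\|z\|}\right)\|x^*\|^2 .$$
If $\|z\|\ge t$ or $\|x^*\|=1$, this is at most
$$1+t^2-t\left(\|z\|+\frac{1-D}{\|z\|}\right)\le1+t^2-2t\sqrt{1-D}.$$
Now, $R(v;t,\kappa')$ equals $w$ if $\|z\|\ge t$, and equals $z$ if $\|z\|<t$ and $\lambda'=\kappa'$. In the remaining case, $\|x^*\|=1$ and $R(v;t,\kappa')$ lies on the segment joining $z$ and $w$. So (7) follows.

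*Step 5. The later evaluations.* Let $m>0$, so that $\mu\ge1$. Let $x$ be of type $(\mu^2\sigma,p)$, where $0<\sigma\le s_0$, $p>0$ and $m-p$ is a non-negative integer. We show that the value $F(x)$ yields a point of type $(\sigma,(p-1)^+)$. Put $t=\sqrt{1-\sigma}$. For each solution,
$$\left\|\frac{F(x)}\lambda-x^*\right\|^2\le\frac{\|x-x^*\|^2}{\lambda^2}\le D:=\sigma(1+ph)(1-h).$$

Suppose first that $p\ge1$. By (5), $\sigma(p+1)^2\le4\sigma p^2<4p$. Hence $D\le\sigma(p+1)^2/(4p)<1$, and
$$1-D-\left(t-\frac{\sigma(p-1)h}{2t}\right)^2=\frac{\sigma h^2}{4t^2}\left(4p-\sigma(p+1)^2\right)\ge0 .$$
So (7) gives
$$\|R(F(x);t,\kappa)-x^*\|^2\le\sigma(1+(p-1)h),$$
as required.

Suppose next that $p<1$. Then $m$ is not an integer, so (4) gives $\mu=\kappa$ or $\mu=1$. If $\mu=\kappa$, then $0\le h<1$ and $D\le\sigma$. By (7), with $\sigma$ in place of $D$, the point $R(F(x);t,\kappa)$ is of type $(\sigma,0)$. If $\mu=1$, put
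$$v=pF(x)+(1-p)x,\qquad\lambda'=1+p(\lambda-1),\qquad\kappa'=1+p(\kappa-1).$$
Then $\|v-\lambda'x^*\|\le\|x-x^*\|$. Since $1-\lambda^{-2}\le2(\lambda-1)$, we also have $1+ph\le(\lambda')^2$. So (7), again with $\sigma$ in place of $D$, shows that $R(v;t,\kappa')$ is of type $(\sigma,0)$. None of these constructions requires knowledge of $\lambda$.

Whatever the sign of $m$, after Step 3 and $j=\lceil m^+\rceil\le n-1$ further evaluations we have a point of type $(s_0\mu^{-2j},0)$. If $\mu\le1$, then $\mu^{-2j}=1$ by (4). If $\mu>\max\{1,\kappa\}$, then $j=n-1$. In the remaining case $\mu=\kappa>1$, and we apply the contraction $T$ another $n-1-j$ times. In each case, the squared error is at most $s_0\max\{1,\mu\}^{2-2n}$. This proves $(i)$.

*Step 6. Hiding coordinates.* Let $(e_k)$ be the canonical basis of $\ell^2$. Put $Z_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $Z_0=\{0\}$, and let $Q_k$ be the orthogonal projection onto $Z_k^\perp$. Call $G:\ell^2\to\ell^2$ a *chain* if it is nonexpansive, has no zero, and satisfies $G(0)=ae_1$ and $G(Z_{k-1})\subseteq Z_k$ for all $k\ge1$.

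For a linear isometry $V:\ell^2\to H$, the restriction of $VGV^*$ to $B_1$ belongs to $\mathcal F_a$. It has no zero, so its solutions lie in the range of $V$. They are therefore the points $V\xi$, where $\xi$ is a solution for $G$.

Given a method, construct orthonormal vectors $v_k$ as follows. When the method asks for the value at $x_k$, choose $v_k$ orthogonal to $x_1,\dots,x_k,v_1,\dots,v_{k-1}$, and answer
$$\sum_{i\le k}\eta_iv_i,\qquad\text{where }\ \eta=G\Big(\sum_{i<k}\langle x_k,v_i\rangle e_i\Big)\in Z_k .$$
After $n$ answers, choose $v_{n+1},v_{n+2},\dots$ orthogonal to $x_1,\dots,x_{n+1}$, and set $Ve_k=v_k$. All the answers are then true values of $VGV^*$, and $Q_nV^*x_{n+1}=0$. Hence
$$\|x_{n+1}-V\xi\|\ge\|Q_n\xi\|\qquad\text{for all }\xi\in\ell^2 .$$
It remains to find solvable chains for which $\|Q_n\xi\|$ is large at every solution.

*Step 7. Multipliers greater than $1$.* For $\alpha^2+\beta^2=1$ and $\beta>0$, consider the affine isometry
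$$G(\xi)=(a+\alpha\xi_1,\ \beta\xi_1,\ \xi_2,\ \xi_3,\dots).\tag{8}$$
Suppose that $G(\xi)=\nu\xi$ with $0\le\nu\le1$. Then $(|\xi_k|)_{k\ge2}$ is non-decreasing, hence zero. It follows that $\xi_1=0$ and $a=0$, which is false. So $G$ is a chain, and all its multipliers exceed $1$.

If $\xi,\xi'$ are solutions with multipliers $\nu\le\nu'$, then
$$\|\xi'-\xi\|^2\ge\langle\nu'\xi'-\nu\xi,\xi'-\xi\rangle=\nu\|\xi'-\xi\|^2+(\nu'-\nu)\langle\xi',\xi'-\xi\rangle .$$
The last term is non-negative, since $\nu'>\nu$ forces $\|\xi'\|=1$. Hence there is at most one solution.

For $\lambda>1$, the vector
$$\xi=\frac a{\lambda-\alpha}\left(1,\frac\beta\lambda,\frac\beta{\lambda^2},\dots\right)$$
satisfies $G(\xi)=\lambda\xi$, and
$$\|Q_k\xi\|=\frac{\beta\xi_1}{\sqrt{\lambda^2-1}}\,\lambda^{1-k}\qquad(k\ge1).$$
Given $\lambda>\max\{1,\kappa\}$ with $s(\lambda)>0$, take
$$\alpha=\lambda-\frac a{c(\lambda)},\qquad\beta=\frac{\sqrt{s(\lambda)(\lambda^2-1)}}{c(\lambda)} .$$
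The relation $\alpha^2+\beta^2=1$ follows from $2a\lambda c(\lambda)=a^2+\lambda^2-1$. We get $\xi_1=c(\lambda)$ and $\|Q_1\xi\|^2=s(\lambda)$. So $\xi$ is a unit vector, it is the solution, and $\|Q_n\xi\|^2=s(\lambda)\lambda^{2-2n}$.

When (2) holds, take instead $\lambda=\kappa$, $\alpha=1/\kappa$ and $\beta=\sqrt{\kappa^2-1}/\kappa$. Then $\|\xi\|=a\sqrt{\kappa^2+1}/(\kappa^2-1)\le1$. So $\xi$ is the solution, and $\|Q_n\xi\|=a\kappa^{1-n}/(\kappa^2-1)$.

If $a\ge\sqrt2$, then $s$ increases on $]0,1]$. Thus, when $a\ge\sqrt2$ or $\kappa\ge1$, the supremum in (1) can be restricted to $\lambda>\max\{1,\kappa\}$. In these cases, $(ii)$ and the last assertion of the theorem are proved.

*Step 8. Multipliers not exceeding $1$.* We still have to account for the values $\kappa<\lambda\le1$ with $s(\lambda)>0$. We may assume $c(\lambda)>0$. Indeed, $c(\lambda)\le0$ can occur only if $a^2+\kappa^2<1$, and then the supremum in (1) is approached as $\lambda\downarrow\sqrt{1-a^2}$, where $c$ is positive.

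Choose $\omega\in\,]\max\{\kappa,|a-1|\},\lambda[$ so close to $\lambda$ that
$$\beta:=\frac{\sqrt{s(\lambda)(\lambda^2-\omega^2)}}{c(\lambda)}<1 .$$
Define
$$W\xi=(0,\beta\xi_1,\omega\xi_2,\omega\xi_3,\dots),\qquad N(\xi)=\sqrt{\|\xi\|^2-\|W\xi\|^2},$$
$$G(\xi)=(a-N(\xi))e_1+W\xi .$$
Since $N$ is a norm and $W\xi\perp e_1$, the map $G$ is nonexpansive. Also, $\|G(\xi)-ae_1\|=\|\xi\|$. If $G(\xi)=\nu\xi$ with $\nu\ge0$, then
$$\nu\xi_2=\beta\xi_1,\qquad\nu\xi_{k+1}=\omega\xi_k\quad(k\ge2).\tag{9}$$
As in Step 7, $\nu\le\omega$ would force $\xi=0$ and $a=0$. So $\nu>\omega$, and $G$ is a chain. For $\nu>\omega$, (9) gives
$$\|Q_k\xi\|^2=\frac{\beta^2\xi_1^2}{\nu^2-\omega^2}\left(\frac\omega\nu\right)^{2k-2}\qquad(k\ge1).\tag{10}$$

To obtain a solution, define $\xi$ by $\xi_1=c(\lambda)$ and (9) with $\nu=\lambda$. By (10), $\|\xi\|=1$. Moreover, $W\xi=\lambda Q_1\xi$, so
$$N(\xi)^2=1-\lambda^2s(\lambda)=(a-\lambda c(\lambda))^2 .$$
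As $a-\lambda c(\lambda)=(a^2+1-\lambda^2)/(2a)>0$, we conclude that $G(\xi)=\lambda\xi$.

Now let $\xi$ be any solution, with multiplier $\nu$. Since $\nu>\omega>\kappa$, we have $\|\xi\|=1$. Then $\|\nu\xi-ae_1\|=1$ gives $\xi_1=c(\nu)$, and $\nu\xi_1\le a$ gives $\nu\le\sqrt{a^2+1}$. By (10) with $k=1$,
$$(\nu^2-\omega^2)s(\nu)\le\beta^2 .$$
Let $\omega\uparrow\lambda$. Then $\beta\to0$, while $\nu$ stays in a compact subset of $]|a-1|,a+1[$, on which $s$ has a positive minimum. Hence $\nu\to\lambda$ and
$$\|Q_n\xi\|^2=s(\nu)(\omega/\nu)^{2n-2}\to s(\lambda),$$
uniformly over all solutions. This establishes $(ii)$. $\triangle$

**REMARK 1.** - Step 6 is the resisting oracle argument of Nemirovsky and Yudin [5]. In case (2) the ball plays no role, and the result amounts to the classical optimality of Picard iteration for contractions in high dimension (see [4], [9]); we include it for completeness. The closest exact result that we know is due to Park and Ryu [6]. It concerns the residual $\|x-T(x)\|$ of a nonexpansive or contractive map with given constant. Bravo, Cominetti and Lee [2] optimize residual bounds for Halpern iterations of Lipschitzian maps. Theorem 1 concerns the distance to the solutions, and the constant $1/\lambda$ of the relevant fixed point equation is unknown and may exceed $1$. Steps 2–5 show that, in the worst case, not knowing $\lambda$ costs nothing.

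When the error tends to zero, the lower bound survives both randomization and knowledge of derivatives.

**THEOREM 2.** - *Let $a\ge2$ or $\kappa>1$. Then every $F\in\mathcal F_a$ has exactly one solution. Moreover, for each $n\ge1$ and $\varepsilon>0$, there is a finite family of $C^\infty$ maps in $\mathcal F_a$, with Lipschitzian derivatives, having the following property. Every method with $n$ evaluations, even one which receives all the derivatives at each evaluation point, has error at least $\mathcal E_n(a,\kappa)-\varepsilon$ on at least a fraction $1-\varepsilon$ of the family.*

**PROOF.** For $\kappa>1$, the first assertion was noted in Step 1. Let $\kappa\le1$ and $a\ge2$. A nonexpansive self-map of a non-empty closed bounded convex subset of a Hilbert space has a fixed point [3]. A fixed point $x^*$ of $P\circ F$ satisfies $F(x^*)=\lambda x^*$ with $\lambda\ge1$, and $\lambda=1$ if $\|x^*\|<1$. So (3) forces $\|x^*\|=1$, and $x^*$ is a solution. By (3) again, every solution has norm $1$ and multiplier at least $1$. Since $s\le0$ on $]0,1]$, formula (1) gives $\mathcal E_n(a,\kappa)\to0$, and uniqueness follows from $(i)$.

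For the second assertion, choose $G$ as in (8), with solution $\xi$, multiplier $\lambda>1$ and $\|Q_n\xi\|>\mathcal E_n(a,\kappa)-\varepsilon/2$. Write $\ell^2=X_1\oplus\dots\oplus X_{n+1}$, where $X_k=\mathbf Re_k$ for $k\le n$ and $X_{n+1}=Z_n^\perp$. For $\tau>0$, take a $C^\infty$ function $\chi$ with $0\le\chi'\le1$, which vanishes on $[0,\tau]$ and equals $t-2\tau$ for $t\ge3\tau$.

Let $\Psi$ act on each $X_k$ by $w\mapsto\chi(\|w\|)w/\|w\|$, with $0\mapsto0$. It is $C^\infty$, with bounded second derivative. It is nonexpansive, since its derivative on each summand is self-adjoint with eigenvalues among $\chi'(\|w\|)$ and $\chi(\|w\|)/\|w\|$. Thus $\tilde G=G\circ\Psi$ is nonexpansive, satisfies $\tilde G(0)=ae_1$, and differs from $G$ by at most $\eta=2\tau\sqrt{n+1}$.

Let $\tilde\xi$ be the solution for $\tilde G$, with multiplier $\nu$. If $\kappa>1$, comparison of the two contractions gives $\|\tilde\xi-\xi\|\le\eta/(\kappa-1)$. Otherwise, $\xi$ and $\tilde\xi$ are unit vectors and $\nu\ge1$, so
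$$\sqrt\lambda\,\|\tilde\xi-\xi\|\le\sqrt{\lambda\nu}\,\|\tilde\xi-\xi\|\le\|\nu\tilde\xi-\lambda\xi\|\le\|\tilde\xi-\xi\|+\eta .$$
In both cases, we can fix $\tau$ so that $\|\tilde\xi-\xi\|+\tau<\varepsilon/2$.

For each $k\le n+1$, take $M$ linear isometries from $X_k$ into $H$, in such a way that all $(n+1)M$ ranges are mutually orthogonal. Choose one of them, $V_k$, uniformly at random and independently for each $k$. Put $V=V_1\oplus\dots\oplus V_{n+1}$. Our family consists of the resulting $M^{n+1}$ maps $F=V\tilde GV^*$. The solution for $F$ is $V\tilde\xi$.

Run the method, answering its $k$-th request with the data of
$$F_k=V\tilde G(I-Q_{k-1})V^* .$$
This map depends only on $V_1,\dots,V_k$. So $x_k$ is independent of $V_k,\dots,V_{n+1}$, and the mean of $\|Q_{k-1}V^*x_k\|^2$ is at most $1/M$, by Bessel's inequality. Hence, outside an event of probability at most $(n+1)/(M\tau^2)$,
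$$\|Q_{k-1}V^*x_k\|<\tau\qquad(k=1,\dots,n+1).$$
When these inequalities hold, $F=F_k$ near $x_k$ for each $k\le n$. The run is then the true run on $F$, and
$$\|x_{n+1}-V\tilde\xi\|\ge\|Q_n\tilde\xi\|-\tau\ge\mathcal E_n(a,\kappa)-\varepsilon .$$
It suffices to take $M\ge(n+1)/(\varepsilon\tau^2)$. $\triangle$

**REMARK 2.** - By averaging, every randomized method has error at least $\mathcal E_n(a,\kappa)-\varepsilon$, with probability at least $1-\varepsilon$, on some member of the family. The Lipschitz constants of the derivatives depend on $n$ and $\varepsilon$. The device of flattening a map and hiding it in random directions is borrowed from [10]; see [11] for its use with monotone variational inequalities.

We turn to the first problem of [8]. Its exact error has three regimes.

**THEOREM 3.** - *Let $\delta,L,r>0$, and put $a=\delta/(Lr)$ and $r_*=\delta/(2L)$. Among the $L$-Lipschitzian maps $\Phi:B_r\to H$ with $\|\Phi(0)\|=\delta$, consider the problem of finding $x^*\in B_r$ such that*
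$$\langle\Phi(x^*),x^*-x\rangle\le0\qquad\text{for all }x\in B_r .$$
*Its exact error for $n$ evaluations is $E_n=r\,\mathcal E_n(a,0)$. In particular:*

*$(a)$ if $r\le r_*$, there is always exactly one solution and, as $n\to\infty$,*
$$E_n\sim\frac{r}{\sqrt{\mathrm e\,a\,n}}\,(a-1)^{1-n},$$
*which is $r/\sqrt{2\mathrm en}$ when $r=r_*$;*

*$(b)$ if $r_*<r\le\sqrt2\,r_*$, then $E_n\ge\sqrt{r^2-r_*^2}$, with equality if and only if*
$$n\ge\frac{r^2}{2(r^2-r_*^2)};$$

*$(c)$ if $r\ge\sqrt2\,r_*$, then $E_n=\min\{r,Lr^2/\delta\}$ for all $n\ge1$.*

*For $r\le\sqrt2\,r_*$, the exact error is the same in the subclass of affine maps with exactly one solution.*

**PROOF.** Apply Theorems 1 and 2 to $F(x)=-\Phi(rx)/(Lr)$, with $\kappa=0$. Since $a=2r_*/r$, only the evaluation of (1) remains.

Let $a\ge2$. Put $A=(a-1)^2$ and $\lambda^2=A(1+y/n)$, with $y>0$. Then
$$s(\lambda)\lambda^{2-2n}=\frac{A^{1-n}}{an}\left(1-\frac{Ay}{4an}\right)y\left(1+\frac yn\right)^{-n}.$$
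For $n\ge2$, the maximum of $y(1+y/n)^{-n}$ is $(1-1/n)^{n-1}$, which tends to $1/\mathrm e$. This gives the upper estimate in $(a)$, and the choice $y=1$ gives the lower one.

Let $\sqrt2\le a<2$. The supremum in (1) can be taken over $\lambda\ge1$, and $r^2s(1)=r^2-r_*^2$. The function $s(\lambda)$ is concave in $\log\lambda$. Hence so is $\log(s(\lambda)\lambda^{2-2n})$, where it is defined. The maximum is therefore attained at $\lambda=1$ if and only if
$$n-1\ge\frac{s'(1)}{2s(1)}=\frac{a^2-2}{4-a^2}.$$
This is the condition in $(b)$.

If $1<a\le\sqrt2$, then $s$ attains its maximum $1/a^2$ at $\sqrt{a^2-1}\le1$. If $a\le1$, the supremum in (1) is $1$. This gives $(c)$. $\triangle$

**REMARK 3.** - Theorem 2 of [8] assumes that $\Phi$ is $C^{1,1}$ on $B_\rho$. If $\theta=\sup_{B_\rho}\|\Phi'\|$ and $\gamma$ is the Lipschitz constant of $\Phi'$, it provides a strict solution whenever $r\le\rho$ and
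$$0<4(\theta+\rho\gamma)\,r\le\inf_{y\in B_\rho}\|\Phi(0)-\Phi'(0)^*y\| .$$
With $L=\theta$, this implies $r\le r_*/2$, so Ricceri's point is the solution in $(a)$. Conversely, for $r\le\delta/(5L)$, the rescaled maps (8) satisfy his assumptions with $\rho=r$, $\theta=L$ and $\gamma=0$. For these radii, $E_n$ is thus also the exact error among the maps of our class to which his theorem applies.

**REMARK 4.** - For $r\le r_*$, the optimal method constructed above is simply
$$x_1=0,\qquad x_{k+1}=-r\sqrt{1-s(\mu)\mu^{2-2k}}\ \frac{\Phi(x_k)}{\|\Phi(x_k)\|}\qquad(k=1,\dots,n),$$
where $\mu$ maximizes $s(\lambda)\lambda^{2-2n}$. Its points lie inside the ball, although the solution lies on the sphere. Without the square root, this is the iteration used by Polyak [7] for gradients when $r<r_*$, and developed further in [1]. The contraction principle bounds the error of that iteration by $r(a-1)^{-n}$. The exact error is smaller than this bound by a factor of order $\sqrt n$. It still tends to zero at $r=r_*$, where the contraction bound does not. The value $r_*=\delta/(2L)$ is also the limiting radius in the saddle point theorem of [8].

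The second problem of [8] corresponds to a positive $\kappa$.

**THEOREM 4.** - *Let $\delta,L,r,a,r_*,E_n$ be as in Theorem 3. Among the $L$-Lipschitzian maps $f:B_r\to H$ with $\|f(0)\|=\delta$, consider the problem of finding $u^*\in B_r$ such that*
$$\|f(u^*)-u^*\|=\operatorname{dist}(f(u^*),B_r).$$
*Its exact error for $n$ evaluations is $E_n'=r\,\mathcal E_n(a,1/L)$. This tends to zero if and only if $L<1$ or $r\le r_*$. Moreover:*

*$(a)$ if $r\le\delta/(1+L)$, then $E_n'=E_n$ for all $n$;*

*$(b)$ if $L<1$ and $\delta/(1+L)<r<\delta\sqrt{1+L^2}/(1-L^2)$, then $E'_n=r\sqrt{s(1/L)}\,L^{n-1}$ for all large $n$;*

*$(c)$ if $L<1$ and $r\ge\delta\sqrt{1+L^2}/(1-L^2)$, then $E_n'=\delta L^n/(1-L^2)$ for all $n$.*

**PROOF.** The condition on $u^*$ means that $\langle f(u^*)-u^*,x-u^*\rangle\le0$ for all $x\in B_r$. So Theorem 1 applies to $F(x)=f(rx)/(Lr)$, with $\kappa=1/L$. If $\kappa>1$ or $a\ge2$, its formulas give $E'_n\to0$. Otherwise, letting $\lambda\downarrow1$ in (1), we get $E'_n\ge r\sqrt{1-a^2/4}>0$.

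In case $(a)$, $\kappa\le a-1$. So (2) fails, and the restriction $\lambda>\kappa$ excludes no positive value of $s$. In case $(b)$, (2) fails, $\kappa>1$ and $s(\kappa)>0$. By the concavity used for Theorem 3, the supremum in (1) is the value at $\kappa$ as soon as $n-1\ge\kappa s'(\kappa)/(2s(\kappa))$. The assumptions of $(c)$ are equivalent to (2). $\triangle$

**REMARK 5.** - For $r\le\delta/(2+5L)$, the rescaled maps (8) satisfy the assumptions of Theorem 6 of [8], with $\rho=r$. Indeed, in the notation used there, $\gamma=0$, $\theta=L$, $\eta\le1+L$ and $\sigma\ge\delta-Lr$, so that $2(\eta+\theta)r\le\sigma$. For these radii, the exact error is therefore unchanged if our class is restricted to the maps covered by that theorem.
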